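# Turning Sample Complexity into Weak Regret in Dueling Bandits at the Optimal Confidence Level

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study dueling bandits, where a learner looks for the best of $N$ arms through noisy pairwise comparisons. Two objectives are standard: weak *Regret Minimization* (RM) and *Best Arm Identification* (BAI). Ma, Ding, Zhang and Zhou showed how to turn RM algorithms into BAI algorithms. The usual generic method in the opposite direction, explore-then-commit, needs error probability about $1/T$ for horizon $T$. We ask what error probability an *infinite* horizon needs, and show that the answer is about $1/N$. Our black-box reduction takes any BAI algorithm with error $\delta$ and, on every instance where its sample complexity $S$ satisfies $\delta N\log\log S=o(1)$, achieves expected total weak regret at most $(1+o(1))S$. For the $q$-th moment of the regret, the threshold becomes $N^{-q}$. We prove that the exponent $q$ is exact, even for learners that do not use the black box, and that the iterated logarithm cannot be removed. We also obtain a tight trade-off between the mean and the variance of weak regret. Finally, RM can be strictly harder than BAI: on one totally ordered instance, identification takes $O(N)$ comparisons, while the optimal weak regret is $\Theta(N\log N)$ even if only the labels of the arms are unknown.

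**KEYWORDS:** dueling bandits, weak regret, best arm identification, black-box reduction

## 1 INTRODUCTION

Many interactive systems learn from comparisons, because users find it easier to choose between two items than to score one. Dueling bandits model this interaction. In each round the system shows two of $N$ arms and observes which is preferred.

There are two common ways to judge such a system. In BAI, it should name the best arm after few comparisons, with error probability at most $\delta$. In weak RM, it runs indefinitely and pays for each round in which the best arm is not shown. The first describes an offline evaluation, and the second a deployed recommender.

Ma et al. [10] argued that the two objectives are nearly consistent, by reducing BAI to RM. They also noted that the obvious converse fails. Explore-then-commit (ETC) must set $\delta\approx1/T$, so its regret grows with the horizon $T$. Wang and Ding [15] later obtained $O(N)$ bounds for both objectives with one particular identification routine, when the smallest gap is fixed. These results do not say whether an instance that is easy for BAI must be easy for RM, since the best BAI algorithms exploit the whole preference matrix and can be far faster than the smallest gap suggests [14]. This leads to our question:

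*How confident must an identification algorithm be for its sample complexity to be achievable as weak regret, on every instance and over an infinite horizon?*

The answer is $\delta\approx1/N$ for the expected regret, and $\delta\approx N^{-q}$ for its $q$-th moment. The upper bound (Theorem 3.3) comes from a short reduction that identifies a candidate and then audits it forever. A wrong candidate is exposed in about $N$ times the identification time, so this quantity takes the place of the horizon.

Most of our work goes into showing that no learner can improve on this reduction. The exponent $q$ is exact (Theorem 4.2), which also gives the price of controlling the variance of weak regret, an issue raised in [10]. At constant confidence, a factor $\log N$ separates RM from BAI on a single matrix (Theorem 4.3). The iterated logarithm in our upper bounds is also necessary (Theorem 4.4).

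## 2 PROBLEM FORMULATION

An instance on $N\ge4$ arms is a matrix $P=(p_{ij})$ with entries in $[0,1]$ and $p_{ij}+p_{ji}=1$.

**Assumption 1.** *There is a Condorcet winner $a^*$, that is, $p_{a^*j}>1/2$ for all $j\ne a^*$.*

Let $\mathcal C_N$ be the class of these instances. Let $\mathcal T_N\subset\mathcal C_N$ be the class used in [10], where the relation $p_{ij}>1/2$ is a strict total order. The symbol $\mathcal M$ stands for either class. Our upper bounds hold for both, and our hard instances lie in $\mathcal T_N$.

**The learning procedure.** In round $s$, a possibly randomized learner selects distinct arms $i_s,j_s$ and sees $i_s$ win with probability $p_{i_sj_s}$. We also write $P(\cdot)$ for the law of the interaction under $P$.

**Objective 1: Regret Minimization.** The total weak regret is
$$R=\sum_{s=1}^\infty\mathbf 1\{a^*\notin\{i_s,j_s\}\}.$$
We measure it by $\|R\|_q=(\mathbb E R^q)^{1/q}$ for fixed $q\ge1$.

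**Objective 2: Best Arm Identification.** A BAI algorithm $\mathcal A$ stops after $\tau$ duels and returns an arm. It is *$\delta$-correct on $\mathcal M$* if, on every $P\in\mathcal M$, it returns a wrong arm with probability at most $\delta$. We always take $\delta\le1/4$.

The following quantities describe the difficulty of an instance.

- **Sample complexity:** $S=\mathbb E_P\tau$.
- **Typical running time:** $t$ is the least positive integer such that $\mathcal A$ returns $a^*$ within $t$ duels with probability at least $3/4$. If $\mathcal A$ is $1/8$-correct, then $t\le\lceil8S\rceil$.
- **Refutation gaps:** $\gamma_c=\max_j(p_{jc}-1/2)$ for $c\ne a^*$, and $\gamma=\min_{c\ne a^*}\gamma_c$.
- **Confirmation cost:** $V=\sum_{j\ne a^*}\Delta_j^{-2}\,\mathrm{LL}(\Delta_j^{-2})$, where $\Delta_j=p_{a^*j}-1/2$ and $\mathrm{LL}(x)=\ln\ln(16+x)\ge1$. We write $\Delta^*=\min_{j\neq a^*}\Delta_j$.

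Our algorithms know none of these quantities. The letter $C$ denotes absolute constants, and $C_q$ denotes constants depending only on $q$.

## 3 PROPOSED APPROACH

We first convert high-confidence BAI algorithms with almost no loss. We then treat algorithms that succeed only with constant probability. All proofs are in Appendix A.

### 3.1 Auditing replaces the horizon by the number of arms

We use a standard test of power one, in the style of Darling and Robbins [4]. For $\beta\le1/2$, the procedure $\mathrm{Test}(i,j,\beta)$ duels $i$ against $j$ repeatedly. Let $D_n$ be the wins of $i$ minus its losses after $n$ duels. The test *accepts* at the first $n=2^k$, $k\ge1$, for which $D_n\ge\sqrt{2n\ln(2k^2/\beta)}$.

**Lemma 3.1.** *If $p_{ij}\le1/2$, the test ever accepts with probability at most $\beta$. If $p_{ij}\ge1/2+g$ with $g>0$, its duration has $L^q$ norm at most $C_q\,g^{-2}(\ln(1/\beta)+\mathrm{LL}(g^{-2}))$.*

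> **Algorithm 1: Identify-then-Audit**
>
> **Require:** BAI algorithm $\mathcal A$, error level $\delta$.
>
> Repeat, with fresh duels in each pass:
> 1. **Identification phase.** Run $\mathcal A$, and let $c$ be its answer.
> 2. **Audit phase.** Run $\mathrm{Test}(j,c,\delta/N)$ for all $j\ne c$ in round robin, until one accepts.

Every audit duel contains $c$. An audit of the true winner is therefore free, and it usually never ends.

**Lemma 3.2.** *Suppose that on $P$ the algorithm $\mathcal A$ stops almost surely and errs with probability at most $\delta$. Then Algorithm 1 satisfies*
$$\|R\|_q\le\frac{\|\tau\|_q+C_q\,\delta^{1/q}N\gamma^{-2}\big(\ln(N/\delta)+\mathrm{LL}(\gamma^{-2})\big)}{1-(2\delta)^{1/q}}.$$

A $\delta$-correct algorithm must itself refute every wrong arm, which forces $\gamma^{-2}\ln(1/\delta)\le CS$. This removes the gaps from the bound.

**Theorem 3.3.** *Let $\mathcal A$ be $\delta$-correct on $\mathcal M$ with $\delta\le N^{-q}$. On every $P\in\mathcal M$ with $S<\infty$, Algorithm 1 satisfies*
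$$\|R\|_q\le\Big(1+C_q\,N\delta^{1/q}\,\mathrm{LL}(S)\Big)\|\tau\|_q .$$

**Remark 1 (Both objectives at once).** The first pass reports the answer of $\mathcal A$ at time $\tau$, so the BAI guarantee is unchanged. For $\delta=N^{-a}$ with fixed $a>q$, we get $\|R\|_q\le(1+o(1))\|\tau\|_q$ whenever $\mathrm{LL}(S)=N^{o(1)}$.

### 3.2 Constant confidence costs a logarithmic factor

Many BAI guarantees hold with high probability rather than in expectation. Boosting the algorithm before the audit handles these too.

**Theorem 3.4.** *Let $\mathcal A$ be $1/4$-correct on $\mathcal M$. For each $q\ge1$, there is a learner using $\mathcal A$ as a black box such that, on every $P\in\mathcal M$,*
$$\|R\|_q\le C_q\,t\left(\ln N+\frac{\mathrm{LL}(t)}{N}\right).$$

**Example 3.5.** Saad, Thuot and Verzelen [14] give an algorithm that is $1/8$-correct on $\mathcal C_N$ and, with probability at least $7/8$, uses $\tilde O(H)$ duels, where
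$$H=\min\Bigg\{\sum_{j\ne a^*}\frac1{\Delta_j^2},\ \sum_{j\ne a^*}\frac{N}{\sum_i(p_{ij}-1/2)_+^2}\Bigg\}.$$
Here $\tilde O$ hides logarithmic factors in $N$ and the gap-dependent terms. Theorem 3.4 turns this into $\|R\|_q=\tilde O(H)$ for any fixed $q$. The quantity $H$ never exceeds the worst-case optimal regret rate $N/\Delta^{*2}$ [13, 15], and it can be much smaller.

The logarithm can be reduced when the winner is cheap to confirm. The next result needs no correctness on other instances, so it also covers algorithms built for structured models.

**Theorem 3.6.** *For any BAI algorithm $\mathcal A$, there is a learner using $\mathcal A$ as a black box such that $\mathbb ER\le C\,t\ln(2+V/t)$ on every $P\in\mathcal C_N$ with $t<\infty$.*

**Remark 2.** Suppose that $\gamma_j=\Delta_j$ for all $j\neq a^*$, as under strong stochastic transitivity, and that $\mathcal A$ is $1/4$-correct on a class $\mathcal M$ containing $P$. Lemma A.1 gives $V/t\le C\,\mathrm{LL}(\Delta^{*-2})$, so the overhead in Theorem 3.6 is bounded independently of $N$. This is why the hard instances below contain arms that are beaten more clearly by non-winners than by the winner.

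## 4 HARD INSTANCES

To show that the reductions cannot be improved, we exhibit fast BAI algorithms that no regret minimizer can match. The lower bounds apply to all learners, whether or not they use a black box. The first two use the following algorithm.

> **Algorithm 2: Shutout**
>
> **Require:** error level $\delta$. Put all arms in a list, and set $K=\emptyset$ and $n=\lceil\log_2(4/\delta)\rceil$.
>
> 1. **Screening phase.** While the list has at least two arms, let its first two play a match of $n$ duels. If one loses all $n$, delete it. Otherwise move both to $K$. At the end, move any remaining arm to $K$.
> 2. **Play-off phase.** Fix $\beta=\delta/(2|K|)$. While $K$ contains two arms $i,j$, run $\mathrm{Test}(i,j,\beta)$ and $\mathrm{Test}(j,i,\beta)$ alternately until one accepts, and delete the beaten arm.
>
> **Return** the last arm of $K$.

**Lemma 4.1.** *Shutout is $\delta$-correct on $\mathcal C_N$ and stops almost surely on $\mathcal T_N$. Suppose that $|p_{ij}-1/2|\ge\varepsilon$ for all $i\neq j$, and that all duels avoiding some set of $z\ge1$ arms are deterministic. Then*
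$$\|\tau\|_q\le N\lceil\log_2(4/\delta)\rceil+C_q\,z\,\varepsilon^{-2}\big(\ln(z/\delta)+\mathrm{LL}(\varepsilon^{-2})\big).$$

### 4.1 The confidence exponent is exact

Let $N$ be large and $\varepsilon=\sqrt{(\ln N)/N}$. Define $P$ by $p_{1j}=1/2+\varepsilon$ for $j\ge2$ and $p_{ij}=1$ for $2\le i<j$. For $j\ge2$, obtain $Q_j$ from $P$ by setting $p_{ji}=1/2+\varepsilon$ for all $i<j$, which moves $j$ to the top of the order. Let $\mathcal F_N=\{P,Q_2,\dots,Q_N\}\subset\mathcal T_N$.

**Theorem 4.2.** *Fix $q\ge1$. The following hold as $N\to\infty$.*

1. *On every member of $\mathcal F_N$, Shutout has $\|\tau\|_q\le(1+o(1))N\log_2(1/\delta)+3N$, uniformly in $\delta$.*
2. *The minimax regret is*
$$\inf_{\text{learners}}\ \max_{\mathcal F_N}\|R\|_q=(q+o(1))\,N\log_2N .$$
3. *Fix $a\in(1,2)$. Among learners with $\max_{\mathcal F_N}\mathbb ER\le aN\log_2N$, the smallest achievable worst-case standard deviation of $R$ on $\mathcal F_N$ is $N^{2-a/2+o(1)}$.*

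*Algorithm 1 with Shutout attains the bounds in parts 2 and 3.*

**Remark 3 (Sharp threshold).** Run Shutout with $\delta=N^{-a}$, where $0<a<q$. By parts 1 and 2, every learner has $\|R\|_q\ge(q/a-o(1))\|\tau\|_q$ on some member of $\mathcal F_N$. Together with Remark 1, this places the threshold for lossless conversion exactly at $a=q$.

**Remark 4 (The price of variance control).** On $\mathcal F_N$, a learner with asymptotically optimal mean has worst-case standard deviation at least $N^{3/2-o(1)}$, far above that mean. To bring it down to $O(N\log N)$, a factor $2+o(1)$ in the mean is necessary and sufficient.

### 4.2 RM is harder than BAI on a single matrix

The members of $\mathcal F_N$ are not all relabelings of one another. The factor $\log N$ persists when only the labels are hidden.

**Theorem 4.3.** *For every large $N$ there is a matrix in $\mathcal T_N$ with the following properties.*

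- *On each of its relabelings, Shutout has $\mathbb E\tau\le CN\ln(1/\delta)$.*
- *Every learner has $\mathbb ER\ge(N\ln N)/C$ on some relabeling.*

Theorem 3.4 gives the matching upper bound $O(N\log N)$. Note that the regret minimizer here knows the matrix up to labels, whereas Shutout is correct on all of $\mathcal C_N$.

### 4.3 The iterated logarithm is necessary

For a fixed number of arms, one might expect conversion at a constant factor. This is false at every confidence level.

**Theorem 4.4.** *For every $\delta\in(0,1/4]$, there is an algorithm that is $\delta$-correct and stops almost surely on $\mathcal C_5$, with the following property. If some learner and some nondecreasing $\varphi:[0,\infty)\to[0,\infty)$ satisfy $\mathbb E_PR\le\varphi(\mathbb E_P\tau)$ for all $P\in\mathcal T_5$, then*
$$\limsup_{x\to\infty}\frac{\varphi(x)}{x\,\mathrm{LL}(x)}>0 .$$

In the construction, a pair of weak arms reveals the size of a small gap. A BAI algorithm can read this hint. A regret minimizer that has settled on a wrong candidate cannot afford to keep looking at that pair.

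## 5 RELATED WORK

**Dueling bandits with weak regret.** Chen and Frazier [2] proved horizon-free bounds for Winner Stays, and Peköz et al. [12] gave a simpler method. Saad et al. [13] introduced WR-TINF, whose guarantee translates into the worst-case optimal binary rate $O(N/\Delta^{*2})$ [15]. They also introduced WR-EXP3-IX, which exploits comparisons among non-winners. These works analyze particular algorithms in expectation. For ordinary bandits, trade-offs between the mean and the tail of regret appear in [1, 5].

**Identifying the Condorcet winner.** Karnin [9] separated finding a candidate from verifying it. Instance-dependent upper bounds were then developed in [11, 14]. Our Lemma A.1 is a version of the lower bound of Haddenhorst et al. [8]. Our boosting step adapts the parallel simulation of Chen and Li [3], and one step in the proof of Theorem 4.4 is the classical argument of Farrell [6].

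**Connecting the two objectives.** Ma et al. [10] bound sample complexity in terms of weak regret, and ETC [7] gives a horizon-dependent converse. The closest work is that of Wang and Ding [15], who already follow an identification phase by screening the incumbent against all challengers. Their regret bound is $O(N\Delta^{-2}\log(1/\Delta))$, where $\Delta$ is the smallest gap over all pairs. Algorithm 1 shares this design. What we add is a guarantee relative to an arbitrary BAI algorithm on each instance, together with the exact confidence threshold and the separations in Section 4. We know of no earlier results of this kind.

## 6 CONCLUSION

We determined what it costs to turn identification into weak regret. An infinite horizon requires error probability about $1/N$, or about $N^{-q}$ for the $q$-th moment, and these exponents are exact. At constant confidence, the two objectives can differ by a factor of order $\log N$. We showed separately that the dependence on $N$ and the iterated logarithm are needed, and we do not claim that their product in Theorem 3.3 is tight.

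# Supplementary Materials

## A ANALYSIS

We prove the upper bounds first and the lower bounds afterwards. Each subroutine receives its own independent stream of outcomes, so its full run is defined even if it is interrupted.

### A.1 Proof of Lemma 3.1 and Lemma 3.2

*Proof of Lemma 3.1.* If $p_{ij}\le1/2$, Hoeffding's inequality bounds the acceptance probability by $\sum_k\beta/(2k^2)\le\beta$.

If $p_{ij}\ge1/2+g$, then $\mathbb ED_n\ge2gn$. The threshold is at most $gn$ at every power of two $n\ge n_0:=Cg^{-2}(\ln(1/\beta)+\mathrm{LL}(g^{-2}))$. The test passes such an $n$ without accepting with probability at most $e^{-g^2n/2}$. Hence its duration exceeds any $x\ge2n_0$ with probability at most $e^{-g^2x/4}$, which gives the moment bound. □

*Proof of Lemma 3.2.* Let $\sigma$ be the length of the first audit. If $c\ne a^*$, some $j$ has $p_{jc}\ge1/2+\gamma$, and $\sigma$ is at most $N$ times the duration of that test. Conditionally on such a $c$,
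$$\|\sigma\|_q\le F:=C_qN\gamma^{-2}\big(\ln(N/\delta)+\mathrm{LL}(\gamma^{-2})\big).$$
If $c=a^*$, the audit has no regret and ends with probability at most $\delta$. A second pass thus occurs with probability at most $2\delta$.

Let $R_m$ be the regret of the first $m$ passes. Then
$$R_m\le\tau+\mathbf 1\{c\ne a^*\}\,\sigma+\mathbf 1\{\text{second pass}\}\,R',$$
where, given a second pass, $R'$ has the law of $R_{m-1}$. Minkowski's inequality gives
$$\|R_m\|_q\le\|\tau\|_q+\delta^{1/q}F+(2\delta)^{1/q}\|R_{m-1}\|_q.$$
Iterate from $R_0=0$ and let $m\to\infty$. □

### A.2 Proof of Theorem 3.3 and Theorem 3.4

**Lemma A.1.** *Let $\mathcal A$ be $\delta$-correct on $\mathcal M$, let $P\in\mathcal M$, and let $u\in\mathbb N\cup\{\infty\}$. If $\mathcal A$ returns $a^*$ within $u$ duels with probability at least $1-\delta$, then*
$$\mathbb E_P\min(\tau,u)\ge\frac{\ln(1/\delta)}{96}\sum_{c\ne a^*}\gamma_c^{-2}.$$

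*Proof.* Fix $c\ne a^*$. For each $j\neq c$ with $p_{jc}\ge1/2$, change $p_{jc}$ to $(1-\gamma_c)/2$. The resulting matrix $Q$ lies in $\mathcal M$ and has winner $c$. Since $\mathrm{kl}(x,y)\le(x-y)^2/(y(1-y))$, each changed duel has divergence at most $12\gamma_c^2$.

Let $n_c$ be the expected number of duels containing $c$ up to time $\min(\tau,u)$ under $P$. Apply the chain rule and data processing to the event that $\mathcal A$ returns $a^*$ within $\min(u,T)$ duels. This event has $Q$-probability at most $\delta$. Letting $T\to\infty$ gives
$$12\gamma_c^2n_c\ge\mathrm{kl}(1-\delta,\delta)\ge\tfrac14\ln(1/\delta).$$
Finally, $\sum_cn_c\le2\,\mathbb E_P\min(\tau,u)$. □

*Proof of Theorem 3.3.* Lemma A.1 with $u=\infty$ gives $\gamma^{-2}\ln(1/\delta)\le96S$. Also $\ln(N/\delta)\le2\ln(1/\delta)$. Therefore $F\le C_qN\,\mathrm{LL}(S)\|\tau\|_q$. Since $(2\delta)^{1/q}\le2/N\le1/2$, we have $(1-(2\delta)^{1/q})^{-1}\le1+4\delta^{1/q}$. Substitute both bounds into Lemma 3.2. □

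*Proof of Theorem 3.4.* Assume $t<\infty$ and set $\delta=N^{-2q}$. For $r\ge1$, committee $r$ runs
$$n_r=\lceil8(\ln(1/\delta)+(q+1)r)\rceil$$
copies of $\mathcal A$ in round robin. It halts once more than half have returned the same arm. Call it *good* if more than half return $a^*$ within $t$ duels each. A good committee returns $a^*$ within $n_rt$ duels. By Hoeffding's inequality, committee $r$ fails to be good with probability at most $e^{-n_r/8}\le\delta e^{-(q+1)r}$.

Give committee $r$ the time slots that are odd multiples of $2^{r-1}$, skipping a slot if it has nothing left to run. Return the first answer produced by any committee. This boosted algorithm errs with probability at most $\sum_r\delta e^{-2r}\le\delta$. If $r$ is the first good committee, its running time $\tau'$ is at most $2^rn_rt$. Hence
$$\mathbb E(\tau')^q\le\sum_{r\ge1}e^{-(q+1)(r-1)}(2^rn_rt)^q\le(C_q\,t\ln N)^q.$$

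Lemma A.1, applied to $\mathcal A$ with error level $1/4$ and $u=t$, gives $\gamma^{-2}\le Ct$. Now apply Lemma 3.2 to the boosted algorithm, noting that $N\delta^{1/q}=1/N$. □

### A.3 Proof of Theorem 3.6

A *confirmation of $c$ with budget $B$* runs $\mathrm{Test}(c,j,1/8)$ for each $j\ne c$ in turn. It succeeds if all accept within $B$ duels in total, and is cut off otherwise. For $c\ne a^*$, it succeeds with probability at most $1/8$. For $c=a^*$, it fails with probability at most $C_0V/B$ for an absolute constant $C_0$, by Lemma 3.1 and Markov's inequality.

The learner moves through stages $(b,\lambda)$, starting from $(1,1)$. Each stage proceeds as follows.

1. Run $16\lambda$ copies of $\mathcal A$, each for at most $b$ duels. If no arm is returned by more than half, go to stage $(2b,1)$.
2. Otherwise, confirm the majority arm with budgets $b2^\lambda,b2^{\lambda+1},\dots$ until a confirmation fails. Then go to stage $(b,2\lambda)$.

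Each copy returns a wrong arm with probability at most $1/4$, so a wrong majority has probability at most $e^{-2\lambda}$. Confirmations of $a^*$ are free. The expected regret of a stage, given that it starts, is therefore at most
$$16b\lambda+e^{-2\lambda}\sum_{i\ge0}8^{-i}b2^{\lambda+i}\le17b\lambda .$$

Stage $(b,\lambda)$ leads to $(b,2\lambda)$ with probability at most $e^{-2\lambda}+2C_0V/(b2^\lambda)$. This is below $1/4$ once $2^\lambda\ge20C_0V/b$. So, given that a value $b$ is reached, all stages with that value cost at most $Cb\ln(2+V/b)$ in expectation.

If $b\ge t$, a stage has no majority with probability at most $e^{-2\lambda}$. The value $b$ is then ever left with probability at most $\sum_\lambda e^{-2\lambda}<1/4$. Summing over powers of two, the values $b<t$ and the values $b\ge t$ each contribute at most $Ct\ln(2+V/t)$. □

### A.4 Proof of Lemma 4.1

Consider a screening match in which $a^*$ wins each duel with probability $p>1/2$. It leaves the list with probability $1-p^n$, and is deleted with probability
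$$(1-p)^n\le2^{1-n}(1-p^n).$$
It leaves the list at most once. Summing these conditional probabilities over its matches and taking expectations, we find that it is deleted in screening with probability at most $2^{1-n}\le\delta/2$. The play-offs delete it with probability at most $|K|\beta=\delta/2$. On $\mathcal T_N$ there are no ties, so every play-off ends almost surely.

Screening has fewer than $N$ matches. Each match that adds arms to $K$ removes one of the $z$ exceptional arms from the list, so $|K|\le2z+1$. Apply Lemma 3.1 conditionally to each of the at most $2z$ play-offs, and sum using Minkowski's inequality. □

### A.5 Proof of Theorem 4.2

All three lower bounds use the following change of measure.

**Lemma A.2.** *Let two matrices $P,Q$, not necessarily having Condorcet winners, differ only on a set $D$ of pairs. Let $E$ be an event determined by the first $T$ rounds, on which at most $n$ of these rounds use a pair in $D$.*

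1. *If every outcome on $D$ that is possible under $P$ has $Q$-probability at least $\kappa$, then $Q(E)\ge\kappa^nP(E)$.*
2. *If all entries of $P$ and $Q$ on $D$ lie within $\varepsilon\le1/4$ of $1/2$, then $Q(E)\ge e^{-22n\varepsilon^2}P(E)^2$.*

*Proof.* Part 1 follows by comparing the likelihoods of each transcript.

For part 2, let $\Lambda_s$ be the likelihood ratio $dP/dQ$ after $s$ rounds, and let $n_s$ count the duels in $D$ so far. Under $Q$, the likelihood ratio of one such duel has second moment at most $1+4\varepsilon^2/(3/16)\le e^{22\varepsilon^2}$. Thus $\Lambda_s^2e^{-22\varepsilon^2n_s}$ is a $Q$-supermartingale. By the Cauchy–Schwarz inequality,
$$P(E)^2\le Q(E)\,\mathbb E_Q[\Lambda_T^2\mathbf 1_E]\le Q(E)\,e^{22n\varepsilon^2}.\qquad\square$$

**Lemma A.3.** *Fix $a>0$. There is $c_a>0$ such that, for large $N$, every learner with $\mathbb E_PR\le aN\log_2N$ on the member $P$ of $\mathcal F_N$ satisfies, for some $j$,*
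$$Q_j\left(R\ge\frac{c_aN^2}{\ln^2N}\right)\ge\frac{c_aN^{-a}}{\ln^2N}.$$

*Proof.* Set
$$\ell=1+\frac{aN\log_2N}{N-1},\qquad n=\varepsilon^{-2},\qquad T=\left\lfloor\frac{(N-1)n}{4\ell}\right\rfloor.$$
Within the first $T$ rounds, let $W_j$ count the duels $\{i,j\}$ with $2\le i<j$, and let $U_j$ count all duels containing $j$. Under $P$, we have $\sum_jW_j\le R$ and $\sum_jU_j\le2T$.

Take $J$ uniform on $\{2,\dots,N\}$, independently of the interaction. Markov's inequality gives $P(W_J>\ell)\le1-1/\ell$ and $P(U_J>n)\le1/(2\ell)$. Hence, for some $j$, the event $E=\{W_j\le\ell,\ U_j\le n\}$ has $P(E)\ge1/(2\ell)$.

Pass from $P$ to $Q_j$ in two steps. Change the pair $\{1,j\}$ using Lemma A.2(2), and then the pairs $\{i,j\}$ with $2\le i<j$ using Lemma A.2(1). This gives
$$Q_j(E)\ge\frac{e^{-22}(1/2-\varepsilon)^\ell}{4\ell^2}\ge\frac{c_aN^{-a}}{\ln^2N},$$
because $\ell=a\log_2N+O(1)$ and $\varepsilon\ell\to0$. Under $Q_j$ the winner is $j$, so on $E$ the regret is at least $T-n\ge c_aN^2/\ln^2N$. □

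*Proof of Theorem 4.2.* Part 1 is Lemma 4.1 with $z\le2$ and $\varepsilon^{-2}=N/\ln N$.

For the upper bound in part 2, use Theorem 3.3 with Shutout and $\delta=(N\ln N)^{-q}$. Part 1 gives $\|\tau\|_q\le(q+o(1))N\log_2N$, and $N\delta^{1/q}\mathrm{LL}(S)\to0$.

For the lower bound, fix $0<a<q$ and suppose that $\|R\|_q\le aN\log_2N$ throughout $\mathcal F_N$. Lemma A.3 gives $\|R\|_q\ge N^{2-a/q-o(1)}$ on some $Q_j$. Since $2-a/q>1$, this is a contradiction for large $N$.

For part 3, Lemma A.3 gives $\mathbb ER^2\ge N^{4-a-o(1)}$ on some $Q_j$. The squared mean is $O(N^2\ln^2N)$, which is negligible because $a<2$. This proves the lower bound.

Conversely, take $\delta=N^{-a'}$ with $1<a'<a$. Theorem 3.3 bounds the mean by $(a'+o(1))N\log_2N$. Since $\gamma\geq\varepsilon$ on $\mathcal F_N$, Lemma 3.2 gives $\|R\|_2=O(N^{2-a'/2})$. Let $a'$ approach $a$. □

### A.6 Proof of Theorem 4.3

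**The matrix.** Let $m=\lfloor\sqrt N\rfloor$ and $\varepsilon=N^{-1/8}$. For $M\subseteq\{2,\dots,N\}$, rank arm 1 first, then $M$ in increasing order, then the other arms in increasing order. In the matrix $P_M$, the higher-ranked arm of a pair wins with probability $1/2+\varepsilon$ if it belongs to $\{1\}\cup M$, and with probability 1 otherwise. For $w\in M$, define $Q_{M,w}$ in the same way after moving $w$ to the top.

All $P_M$ and $Q_{M,w}$ with $|M|=m$ are relabelings of one matrix. Lemma 4.1 with $z=m+1$ proves the first claim, since $z\varepsilon^{-2}=O(N^{3/4})$.

**Most arms are lightly tested.** Suppose that a learner has $\mathbb ER\le r:=N\ln N/(640\ln4)$ on all relabelings. Set
$$\ell=32r/N,\qquad n=\varepsilon^{-2},\qquad T=\lfloor Nn/16\rfloor,$$
so that $4^{-\ell}=N^{-1/20}$.

Call an arm $j\ge2$ *light* if, in the first $T$ rounds, it plays at most $n$ duels, of which at most $\ell$ avoid arm 1. Let $L$ be the set of light arms. Let $G$ be the event that at most $2r$ of these $T$ duels avoid arm 1. Then $P_M(G)\ge1/2$ whenever $|M|=m$. On $G$,
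$$|L|\ge N-1-4r/\ell-2T/n\ge N/2.$$

**Many arms of $M$ are light.** Temporarily draw $M$ by including each arm $j\ge2$ independently with probability $\pi=m/(N-1)$. Fix a transcript of $T$ rounds, and let $f(M)$ be its likelihood under $P_M$.

Adding $j$ to $M$ changes only pairs $\{i,j\}$ with $i\ne1$. Afterwards, both outcomes of each such pair have probability at least $1/4$. So for light $j\notin M$,
$$f(M\cup\{j\})\ge4^{-\ell}f(M).$$
Given the transcript and the membership of all other arms, a light arm therefore belongs to $M$ with probability at least $\pi4^{-\ell}$. It follows that, given the transcript, $|M\cap L|$ stochastically dominates a $\mathrm{Binomial}(|L|,\pi4^{-\ell})$ variable. With $\mu=m4^{-\ell}/2$, the Chernoff bound gives
$$\Pr\big(G,\ |M\cap L|\le\mu/2\big)\le e^{-\mu/8}.$$

The most likely value of $|M|$ is $m$, so it has probability at least $1/N$. Condition on $|M|=m$. The displayed event now has probability at most $Ne^{-\mu/8}\le1/4$, and $G$ has probability at least $1/2$. Thus $|M\cap L|>\mu/2$ with probability at least $1/4$. A uniformly chosen $w\in M$ is then light with probability at least $\mu/(8m)=N^{-1/20}/16$.

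**A light arm may be the winner.** Fix $M$ of size $m$ and $w\in M$ with $P_M(w\in L)\ge N^{-1/20}/16$. The matrices $P_M$ and $Q_{M,w}$ differ only on pairs containing $w$, and their entries on the pairs where they differ are $1/2\pm\varepsilon$. Lemma A.2(2) gives
$$Q_{M,w}(w\in L)\ge e^{-22}N^{-1/10}/256.$$
On this event the regret under $Q_{M,w}$ is at least $T-n=\Omega(N^{5/4})$. Its expectation is therefore $\Omega(N^{23/20})$, which exceeds $r$ for large $N$. This is a contradiction. □

### A.7 Proof of Theorem 4.4

**The instances.** For $|x|\le1/4$, let $P_x$ have $p_{13}=p_{14}=1/2+x$, with every other duel won surely by the smaller index. For $x>0$, it lies in $\mathcal T_5$ and has winner 1. For $x\le0$, we use it only as a probability law.

For $0<g\le1/4$ and $\{j,j'\}=\{3,4\}$, obtain $Q_{g,j}$ from $P_{-g}$ by setting
$$p_{32}=p_{42}=p_{jj'}=3/4,\qquad p_{25}=1-g.$$
This instance has the total order $j\succ j'\succ1\succ2\succ5$.

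**The BAI algorithm.** Alternate between the following two threads. As soon as four arms have been rejected, return the fifth.

- Thread I runs $\mathrm{Test}(u,v,\delta/8)$ for all ordered pairs in round robin, and rejects $v$ when such a test accepts.
- Thread II works in rounds $r=1,2,\dots$, with $\lambda_r=\ln(2^{r+1}/\delta)$. It duels 2 against 5 until 5 wins, which takes $\sigma$ duels. It then duels 3 against 1 exactly $n=\lceil8\sigma^2\lambda_r\rceil$ times. It rejects arm 1 if the wins of arm 3 exceed its losses by at least $\sqrt{2n\lambda_r}$.

On any instance in $\mathcal C_5$, the winner is rejected with probability at most $4\delta/8+\sum_re^{-\lambda_r}=\delta$. Thread I ensures termination. On $P_x$ with $x>0$, every non-winner loses some duel surely, so $\mathbb E\tau\le C\ln(1/\delta)$ uniformly in $x$.

On $Q_{g,j}$, Thread I rejects $j'$, 2 and 5 within $C\ln(1/\delta)$ expected duels. In Thread II, $\sigma$ is geometric with parameter $g$. Hence $\mathbb E\sigma^2\le2g^{-2}$, and $\sigma\ge1/(2g)$ with probability at least $1/2$. In that case $n\ge2\lambda_r/g^2$, so the threshold is at most $gn$, and arm 1 is rejected with probability at least $1-e^{-g^2n/2}\ge1/2$. Each round thus succeeds with probability at least $1/4$, and
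$$\mathbb E_{Q_{g,j}}\tau\le C\sum_{r\ge1}(3/4)^{r-1}g^{-2}\lambda_r\le Cg^{-2}\ln(1/\delta).\tag{1}$$

**The learner may settle on arm 1.** By hypothesis, there is an integer $K\ge1$ with $\mathbb E_{P_x}R\le K$ for all $x>0$. The expected number of duels avoiding arm 1 in the first $T$ rounds is continuous in $x$. Letting $x\downarrow0$ and then $T\to\infty$ shows that their expected total under $P_0$ is at most $K$. Let $\rho$ be the time of the $2K$-th such duel. Then $P_0(\rho<\infty)\le1/2$.

**Leaving arm 1 is slow.** Let $g_k=2^{-k^2}$ for $k\ge2$. We claim that
$$\mathbb E_{P_{-g_k}}\rho>\frac{g_k^{-2}\ln k}{176}\quad\text{for infinitely many }k.\tag{2}$$
Suppose not, and put $a_k=\lfloor g_k^{-2}/k\rfloor$ and $b_k=\lfloor g_k^{-2}(\ln k)/22\rfloor$. For large $k$, Markov's inequality gives $P_{-g_k}(\rho>b_k)\le1/8$. The divergence of $P_{-g_k}$ from $P_0$ over $a_k$ rounds is at most $4/k$, so Pinsker's inequality gives $P_{-g_k}(\rho\le a_k)\le1/2+o(1)$.

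Hence $P_{-g_k}(a_k<\rho\le b_k)\ge1/4$ for large $k$. By Lemma A.2(2),
$$P_0(a_k<\rho\le b_k)\ge\frac{e^{-22b_kg_k^2}}{16}\ge\frac1{16k}.$$
These events are disjoint for large $k$, yet their probabilities have an infinite sum. This contradiction proves (2).

**The delay causes regret.** Consider the event that $s<\rho$ and the $s$-th duel contains arm 1 but not arm $j$. The matrices $P_{-g}$ and $Q_{g,j}$ differ only on pairs avoiding arm 1. By Lemma A.2(1), the probability of this event under $Q_{g,j}$ is at least $4^{-2K}$ times its probability under $P_{-g}$.

Every duel containing arm 1 misses arm 3 or arm 4. Summing over $s$ and over $j\in\{3,4\}$ gives
$$\mathbb E_{Q_{g,3}}R+\mathbb E_{Q_{g,4}}R\ge4^{-2K}\big(\mathbb E_{P_{-g}}\rho-2K\big).$$
Combining this with (1) and (2), for infinitely many $k$ we have
$$2\varphi\big(Cg_k^{-2}\ln(1/\delta)\big)\ge4^{-2K}\left(\frac{g_k^{-2}\ln k}{176}-2K\right).$$
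Since $\delta$ and $K$ are fixed and $\mathrm{LL}(Cg_k^{-2}\ln(1/\delta))=\Theta(\ln k)$, the theorem follows. □
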